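\documentclass[12pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\Sad}{\mathcal S}
\newcommand{\bB}{\mathbf B}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Pf}{Pf}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
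\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Most Maximally Monotone Operators Are Singular\\
Unless the Dimension Is Even}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A typical increasing function of one variable is singular, and so is a typical
homeomorphism of a cube of any dimension. We show that for maximally monotone
operators the answer depends on the parity of the dimension. Most of them, in
the sense of Baire category, are homeomorphisms. On $\RR^n$ with $n$ even, most
of them preserve Lebesgue null sets in both directions, and the singular ones
are nowhere dense. When $n$ is odd, most of them map a set of full measure onto
a set of Hausdorff dimension $n-1$, and this dimension cannot be lowered. On an
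infinite-dimensional Hilbert space, most of them are singular with respect to
Haar null sets. The operator associated with a typical convex--concave function
on $\RR^p\times\RR^q$ preserves null sets if and only if $p=q$.
\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 54E52; Secondary 47H09, 28A78, 28C20.}

\section{Introduction}

Let $X\neq\{0\}$ be a real Hilbert space. An operator
$A\colon X\rightrightarrows X$ is \emph{monotone} if $\scal{x-y}{u-v}\geq0$ for
all $u\in Ax$ and $v\in Ay$. We write $\MM(X)$ for the set of \emph{maximally
monotone} operators, those whose graph $\gr A$ is maximal with this property.
The \emph{resolvent} and the \emph{reflected resolvent} of $A\in\MM(X)$ are
\[
J_A:=(\Id+A)^{-1},\qquad R_A:=2J_A-\Id .
\]
Wang \cite{Wang} put on $\MM(X)$ the complete metric
\[
\tilde\rho(A,B):=\sum_{k=1}^\infty\frac1{2^k}\,
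\frac{\|R_A-R_B\|_k}{1+\|R_A-R_B\|_k},
\qquad\text{where }\|T\|_k:=\sup_{\|z\|\leq k}\|Tz\|.
\]
Convergence in $\tilde\rho$ is uniform convergence of resolvents on bounded
sets; on $\RR^n$ it is graphical convergence. We say that \emph{most} elements
of a complete metric space have a property if it holds on a countable
intersection of dense open sets. Wang proved that most $A\in\MM(X)$ have exactly
one zero. In fact most $A$ are homeomorphisms of $X$
(Proposition~\ref{p:homeo}), and we ask what these homeomorphisms do to sets of
measure zero.

\begin{definition}
A Borel set $N\subset X$ is \emph{null} if there is a compactly supported Borel
probability measure on $X$ which vanishes on all translates of $N$.
A homeomorphism $A$ of $X$ \emph{preserves null sets} if, for every Borel set
$N$, the set $A(N)$ is null exactly when $N$ is null. It is \emph{singular} if
there is a null set $N$ such that $X\setminus A(N)$ is null.
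\end{definition}

These are the Haar null, or shy, sets of \cite{Chr,HSY}. On $\RR^n$ they are the
Borel sets of Lebesgue measure zero. Two null sets never cover $X$, so a
singular homeomorphism does not preserve null sets.

\emph{We prove the following.
(i) If $\dim X$ is finite and even, most $A\in\MM(X)$ preserve null sets, and
the singular operators are nowhere dense.
(ii) If $\dim X=n$ is odd, most $A\in\MM(X)$ are singular, and the least
Hausdorff dimension of the image of a set of full measure is $n-1$.
(iii) If $\dim X=\infty$, most $A\in\MM(X)$ are singular.
(iv) Most saddle operators on $\RR^p\times\RR^q$ preserve null sets if $p=q$,
and are singular if $p\neq q$.}

Earlier results would lead one to expect singularity in every dimension.
Zamfirescu showed that most monotone functions of one variable are singular
\cite{Z81} and that most convex surfaces have zero curvature almost everywhere
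\cite{Z80}. Most homeomorphisms of $[0,1]^n$ are singular for every $n$; see
Balka, Elekes, Kiss and Po\'or \cite{BEKP}. The generic theory of nonexpansive
mappings, monotone operators and subdifferentials in \cite{BRT,PW,RZ,Wang} deals
with fixed points, zeros and contractivity, and to our knowledge the dependence
on parity has not been noticed.

The work closest to our method is that of Kirchheim, Spadaro and Sz\'ekelyhidi
\cite{KSS}. They proved that a typical nonexpansive mapping of $\RR^n$ preserves
the length of rectifiable curves, so that its derivative $Q$ is orthogonal almost
everywhere. They also point to Brehm's theorem (Fact~\ref{f:brehm}) as a source
of approximations. Like Alberti and Ambrosio \cite{AA}, we study $A$ through the
factorization $A=J_{A^{-1}}\circ J_A^{-1}$. If $Q$ is the derivative of $R_A$,
the two resolvents have derivatives $(\Id\pm Q)/2$. Our observation is that for
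most $A$ these two matrices are invertible at the same points when $n$ is even,
and at complementary points when $n$ is odd, up to a null set. In infinite
dimensions the mechanism is different. There we use the principle, going back to
Kakutani \cite{Kak}, that small distortions of many coordinates make product
measures nearly singular. The existence of singular bi-Lipschitz homeomorphisms
of $\ell_2$ is due to Lindenstrauss, Matou\v skov\'a and Preiss \cite{LMP}.

We now list the facts we need. Let $\LL(X)\subset\MM(X)$ consist of the
mappings $A\colon X\to X$ that are Lipschitz and strongly monotone: for some
$0<c\leq L$,
\begin{equation}\label{e:cL}
\scal{Ax-Ay}{x-y}\geq c\|x-y\|^2,\qquad \|Ax-Ay\|\leq L\|x-y\|
\qquad(x,y\in X).
\end{equation}
A \emph{contraction} is a mapping with Lipschitz constant less than $1$.

\begin{fact}[see \cite{BC,BMW}]\label{f:minty}
The map $A\mapsto R_A$ is a bijection from $\MM(X)$ onto the set of nonexpansive
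mappings $X\to X$. We have $R_{A^{-1}}=-R_A$, $J_{A^{-1}}=\Id-J_A$ and
\[
\gr A=\{(J_Az,J_{A^{-1}}z):\ z\in X\}.
\]
Moreover, $A\in\LL(X)$ if and only if $R_A$ is a contraction.
\end{fact}

In particular $\LL(X)$ is closed under inversion, and it is dense in $\MM(X)$
because $tR_A\to R_A$ as $t\uparrow1$. If $A,B\in\MM(X)$ are single-valued and
everywhere defined, and $x=J_Az$, then $x=J_B(x+Bx)$ and $z=x+Ax$, so
\begin{equation}\label{e:res}
\|J_Bz-J_Az\|\leq\|Bx-Ax\|.
\end{equation}

\begin{fact}[Moreau \cite{Mor}]\label{f:moreau}
An operator $A\in\MM(\RR^n)$ is the subdifferential of a proper lower
semicontinuous convex function if and only if $J_A$, or equivalently $R_A$, is
a gradient.
\end{fact}

A nonexpansive $T\colon\RR^n\to\RR^n$ is a \emph{piecewise isometry} if $\RR^n$
is covered by a locally finite family of closed sets, the \emph{pieces}, on each
of which $Tz=Qz+b$ with fixed $Q\in O(n)$ and $b\in\RR^n$. The matrices $Q$ are
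the \emph{linear parts} of $T$.

\begin{fact}[Brehm \cite{Bre}; see {\cite[Theorem 1.1]{KSS}}]\label{f:brehm}
Every nonexpansive mapping from a finite subset of $\RR^n$ into $\RR^n$ extends
to a piecewise isometry.
\end{fact}

\begin{fact}[Rademacher's theorem and the area formula; see \cite{EG}]\label{f:area}
A Lipschitz mapping $F\colon\RR^n\to\RR^n$ is differentiable almost everywhere,
and for every Borel set $S$,
\[
\int_S|\det DF|=\int_{\RR^n}\#\big(S\cap F^{-1}(y)\big)\,dy.
\]
If $F$ is injective, the right-hand side is the Lebesgue measure of $F(S)$.
\end{fact}

Section~\ref{s:main} contains the results on typical operators in finite
dimensions, and Section~\ref{s:inf} treats infinite dimensions. In
Section~\ref{s:small} we give an explicit obstruction to singularity in even
dimensions. The Appendix concerns finite sections of a typical operator.

\medskip
{\bf Notation.} $\bB_r(x)$ is the closed ball with center $x$ and radius $r$, and
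$\bB_r:=\bB_r(0)$. The orthogonal projection onto a subspace $E$ is $P_E$.
We write $|S|$ for Lebesgue measure, and $\HH^s$, $\HH^s_\infty$, $\dim_H$ for
Hausdorff measure, content and dimension. The content $\HH^s_\infty(S)$ is the
infimum of $\sum_i(\operatorname{diam}S_i)^s$ over all countable covers of $S$.
For $Q\in O(n)$ we put
\[
a(Q):=\dim\ker(\Id+Q),\qquad b(Q):=\dim\ker(\Id-Q).
\]

\section{Main results}\label{s:main}

We prove one theorem for closed subspaces of $\MM(\RR^n)$ and then apply it to
the whole space and to the saddle operators. Two preliminary results hold in
every Hilbert space. They are in the spirit of \cite{BRT,RZ,Wang}.

\begin{lemma}[stability]\label{l:stab}
Let $A_0\in\LL(X)$ and $r,\eta>0$. Every $A$ in some neighborhood of $A_0$ in
$\MM(X)$ satisfies
\[
\varnothing\neq Ax\subset\bB_\eta(A_0x),\qquad
\varnothing\neq A^{-1}x\subset\bB_\eta(A_0^{-1}x)\qquad(x\in\bB_r).
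\]
\end{lemma}

\begin{proof}
Inversion is an isometry of $\MM(X)$, so it suffices to treat $Ax$. If $R_{A_0}$
has Lipschitz constant $l<1$, then $J_{A_0}$ is strongly monotone with constant
$\gamma=(1-l)/2$. Choose $s\geq\eta+\sup_{x\in\bB_r}\|x+A_0x\|$ and suppose that
$\|J_A-J_{A_0}\|_s<\gamma\eta$. Let $x\in\bB_r$ and $z_0=x+A_0x$. Since
$J_{A_0}z_0=x$,
\begin{equation}\label{e:sphere}
\scal{J_Az-x}{z-z_0}>0\quad\text{whenever }\|z-z_0\|=\eta.
\end{equation}
By the monotonicity of $J_A$ along rays from $z_0$, the same inequality holds
when $\|z-z_0\|>\eta$. Thus $J_A^{-1}x\subset\bB_\eta(z_0)$.

Let $\Pi$ be the metric projection onto $\bB_\eta(z_0)$. The mapping
$z\mapsto\Pi(z-J_Az+x)$ is nonexpansive, so it has a fixed point $z$ in this
ball by the Browder--G\"ohde--Kirk theorem. If $z$ were on the boundary, then
$x-J_Az$ would be a nonnegative multiple of $z-z_0$, contrary to
\eqref{e:sphere}. Hence $z$ is an interior point and $J_Az=x$. The lemma follows
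because $Ax=J_A^{-1}x-x$.
\end{proof}

\begin{proposition}[most operators are homeomorphisms]\label{p:homeo}
Let $\FF\subset\MM(X)$ be closed, with $\FF\cap\LL(X)$ dense in $\FF$. Then most
$A\in\FF$ are homeomorphisms of $X$ onto $X$.
\end{proposition}

\begin{proof}
Let $O_k$ be the union, over $A_0\in\FF\cap\LL(X)$, of open neighborhoods in
$\FF$ given by Lemma~\ref{l:stab} with $r=k$ and $\eta=1/k$. It is open and
dense. If $A\in\bigcap_kO_k$, then $A$ and $A^{-1}$ are everywhere defined and
single-valued, and on each ball they are uniform limits of continuous mappings.
\end{proof}

For the rest of this section $X=\RR^n$.

\begin{definition}\label{d:defect}
A closed set $\FF\subset\MM(\RR^n)$ \emph{has defect} $d\in\{0,\dots,n\}$ if there
are a compact set $\Gamma\subset O(n)$ and a relatively open set
$\Omega\subset\Gamma$ such that:
\begin{itemize}
\item[(a)] $\FF\cap\LL(\RR^n)$ is dense in $\FF$;
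\item[(b)] if $A\in\FF$ and $DR_A(z)$ exists and is orthogonal, then
$DR_A(z)\in\Gamma$;
\item[(c)] the $A\in\FF$ for which $R_A$ is a piecewise isometry with all linear
parts in $\Omega$ are dense in $\FF$;
\item[(d)] if $Q\in\Omega$ and one of $a(Q)$, $b(Q)$ is $0$, then the other is $d$.
\end{itemize}
\end{definition}

The next proposition records what survives a small perturbation of a piecewise
isometry.

\begin{proposition}\label{p:key}
Let $\FF$ have defect $d$, let $A_0$ be as in \textup{(c)}, and let $k\in\NN$.
For every $A$ in some neighborhood of $A_0$, the following hold with $T=R_A$.
\begin{enumerate}
\item For each $z\in\bB_k$ there is $r\in(0,1/k)$ such that
$\|T(z+v)-Tz\|\geq(1-1/k)r$ whenever $\|v\|=r$.
\item $|\{z\in\bB_k:\ DT(z)\in\Gamma\setminus\Omega\}|<1/k$.
\item There are compact sets $C_k,C_k'$ with $\bB_k=C_k\cup C'_k$,
\[
|J_A(C_k')|<2^{-k}\quad\text{and}\quad
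\HH_\infty^{\,n-d+1/k}\big(J_{A^{-1}}(C_k)\big)<2^{-k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $T_0=R_{A_0}$. Only finitely many of its pieces meet any given ball.

(i) For $w\in\bB_k$ choose $r_w\in(0,1/k)$ so small that every piece meeting
$\bB_{r_w}(w)$ contains $w$. Then $\|T_0(w+v)-T_0w\|=r_w$ for $\|v\|=r_w$. If
$\|z-w\|$ and $\|T-T_0\|_{k+1}$ are both less than $r_w/(4k)$, it follows that
$\|T(z+v)-Tz\|\geq r_w-r_w/k$ for these $v$. Finitely many of the open balls with
center $w$ and radius $r_w/(4k)$ cover $\bB_k$, which gives (i).

(ii) In the Frobenius norm, $\|DT\|^2\leq n=\|DT_0\|^2$ almost everywhere.
Therefore
\[
\int_{\bB_k}\|DT-DT_0\|^2\leq2\int_{\bB_k}\scal{DT_0-DT}{DT_0}.
\]
As $A\to A_0$, the derivatives $DT$ are uniformly bounded and converge to $DT_0$
as distributions, hence weakly in $L^2(\bB_k)$. So the right-hand side tends to
$0$. Outside a null set, $DT_0$ takes finitely many values on $\bB_k$, all in
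$\Omega$. These have positive distance from the compact set
$\Gamma\setminus\Omega$, and (ii) follows from Chebyshev's inequality.

(iii) Let $C_k$ be the part of $\bB_k$ covered by the pieces with $a(Q)=0$, and
$C_k'$ the part covered by the other pieces. On a piece, $J_{A_0}$ and
$J_{A_0^{-1}}$ are affine with linear parts $(\Id+Q)/2$ and $(\Id-Q)/2$. Hence the
compact set $J_{A_0}(C_k')$ lies in finitely many hyperplanes. By (d), the compact
set $J_{A_0^{-1}}(C_k)$ lies in finitely many affine subspaces of dimension
$n-d$. As $\tau\downarrow0$, the $\tau$-neighborhood of the first set has measure
$O(\tau)$, and that of the second has $(n-d+1/k)$-dimensional content
$O(\tau^{1/k})$. These neighborhoods contain $J_A(C_k')$ and $J_{A^{-1}}(C_k)$
when $\|T-T_0\|_k<\tau$.
\end{proof}

\begin{theorem}[typical operators in a subspace of defect $d$]\label{t:unified}
Let $\FF\subset\MM(\RR^n)$ have defect $d$. Then most $A\in\FF$ are homeomorphisms
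of $\RR^n$ with the following properties.
\begin{enumerate}
\item $DA(x)$ is skew-symmetric at every point where it exists. At almost every
point it exists and has rank $n-d$.
\item If $d=0$, then $A$ preserves null sets, and $|A(S)|=\int_S\det DA$ for every
Borel set $S$.
\item If $d>0$, then $\HH^{n-d}(A(S))>0$ for every Borel set $S$ with $|S|>0$, and
there is a Borel set $S$ with $|\RR^n\setminus S|=0$ and $\dim_HA(S)=n-d$. In
particular, $A$ is singular.
\end{enumerate}
\end{theorem}

\begin{proof}
By (c), for each $k$ the conclusions of Proposition~\ref{p:key} hold on a dense
open subset of $\FF$. Together with (a) and Proposition~\ref{p:homeo}, this shows
that most $A\in\FF$ are homeomorphisms satisfying those conclusions for all $k$.
Fix such an $A$ and put
\[
T=R_A,\qquad J=J_A=\tfrac12(\Id+T),\qquad K=J_{A^{-1}}=\tfrac12(\Id-T).
\]
Then $J$ and $K$ are Lipschitz homeomorphisms, with inverses $\Id+A$ and
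$\Id+A^{-1}$, and $A=K\circ J^{-1}$.

If $T$ is differentiable at $z$, then Proposition~\ref{p:key}(i), with
$k\to\infty$, gives $\|DT(z)v\|\geq\|v\|$ for all $v$. As $T$ is nonexpansive,
$DT(z)$ is orthogonal. By (b) and Proposition~\ref{p:key}(ii), $DT\in\Omega$
almost everywhere. Thus (d) gives, at almost every point,
\begin{equation}\label{e:dich}
\text{if one of $DJ$, $DK$ is invertible, then the other has rank $n-d$.}
\end{equation}
Let $Z$ be the Borel set where $DT\in\Omega$ and $DJ$ is invertible. By
Fact~\ref{f:area}, $J(\RR^n\setminus Z)$ is null, so $J(Z)$ has full measure.

(i) Recall that if a homeomorphism has an invertible derivative at a point, then
its inverse is differentiable at the image point. Suppose $M=DA(x)$ exists. Since
$M$ is monotone, $\Id+M$ is invertible. So $T=2(\Id+A)^{-1}-\Id$ is differentiable
at $x+Ax$, with derivative $(\Id-M)(\Id+M)^{-1}$. This matrix is orthogonal,
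which means that $\|v-Mv\|=\|v+Mv\|$, that is $\scal{Mv}{v}=0$, for all $v$.
Furthermore, for $z\in Z$ the derivative $DA(Jz)=DK(z)\,DJ(z)^{-1}$ exists and has
rank $n-d$.

(ii) Let $d=0$. By \eqref{e:dich}, the zero sets of $\det DJ$ and $\det DK$
differ by a null set. For a Borel set $S$, Fact~\ref{f:area} gives
\begin{equation}\label{e:two}
|S|=\int_{J^{-1}(S)}|\det DJ|,\qquad |A(S)|=\int_{J^{-1}(S)}|\det DK|.
\end{equation}
So $|S|=0$ if and only if $|A(S)|=0$. Both integrals may be restricted to $Z$,
where $|\det DK|=(\det DA\circ J)\,|\det DJ|$ because skew-symmetric matrices have
nonnegative determinant. The substitution $x=Jz$ yields the stated formula.

(iii) Let $d>0$ and $|S|>0$. The lower bound is trivial for $d=n$, so let $d<n$.
By the first formula in \eqref{e:two}, which is valid for every $d$, the set
$S'=Z\cap J^{-1}(S)$ has positive measure. On it $DK$ has rank $n-d$, so one fixed
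minor of order $n-d$ is nonzero on a subset of positive measure. Hence there are
coordinate projections $\pi\colon\RR^n\to\RR^{n-d}$ and $\pi'\colon\RR^n\to\RR^d$
such that $F=(\pi\circ K,\pi')$ satisfies $\int_{S'}|\det DF|>0$. By
Fact~\ref{f:area}, $F(S')$ has positive measure. Since
$F(S')\subset\pi(A(S))\times\RR^d$, we obtain
$\HH^{n-d}(A(S))\geq\HH^{n-d}(\pi(A(S)))>0$.

Finally, let $C$ be the set of points lying in infinitely many of the sets $C_k$
of Proposition~\ref{p:key}(iii), and put $S=J(C)$. A point outside $C$ lies in
$C_k'$ for all large $k$. Hence $\RR^n\setminus S\subset\liminf_kJ(C'_k)$, which
is null. If $s>n-d$, then for all large $j$,
\[
\HH^s_\infty(A(S))=\HH^s_\infty(K(C))\leq\sum_{k\geq j}\HH^s_\infty(K(C_k))
\leq\sum_{k\geq j}2^{-k}.
\]
Here we used that a cover witnessing Proposition~\ref{p:key}(iii) consists of sets
of diameter less than $1$, so its exponent may be raised to $s$. Thus
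$\dim_HA(S)\leq n-d$, and equality follows from the lower bound.
\end{proof}

It remains to compute defects.

\begin{theorem}[parity theorem]\label{t:parity}
The space $\MM(\RR^n)$ has defect $0$ if $n$ is even and defect $1$ if $n$ is odd.
Consequently:
\begin{enumerate}
\item for even $n$, most $A\in\MM(\RR^n)$ are homeomorphisms that preserve null
sets;
\item for odd $n$, most $A\in\MM(\RR^n)$ are singular homeomorphisms. They map
some set of full measure onto a set of Hausdorff dimension $n-1$, and map no set
of positive measure onto a set of smaller dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Gamma=O(n)$ and $\Omega=\{Q\in O(n):\ a(Q)\leq1,\ b(Q)\leq1\}$. The set
$\Omega$ is open because nullity is upper semicontinuous. It is dense: split the
eigenspaces of $Q$ for $1$ and $-1$ into orthogonal planes, with at most one line
left over in each, and compose $Q$ with a small rotation in every plane.

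Conditions (a) and (b) are clear. The orthogonal complement of these two
eigenspaces is invariant under $Q$ and contains no real eigenvector, so its
dimension is even. Therefore
\[
a(Q)+b(Q)\equiv n\pmod 2,
\]
which gives (d).

Two nonexpansive mappings that agree on an $\eta$-net of $\bB_k$ differ by at
most $2\eta$ on $\bB_k$. So by Fact~\ref{f:brehm} every $R_A$ is a limit of
piecewise isometries. Let $T$ be one of them, with linear parts $Q_1,Q_2,\dots$.
Each set $\{U\in O(n):\ UQ_j\in\Omega\}$ is open and dense in $O(n)$. By Baire's
theorem there are $U$ arbitrarily close to $\Id$ that lie in all of these sets.
Then $UT$ is a piecewise isometry with linear parts in $\Omega$, and $UT\to T$
uniformly on bounded sets as $U\to\Id$. This proves (c). Now apply
Theorem~\ref{t:unified}.
\end{proof}

\begin{corollary}[equations with a random right-hand side]
For most $A\in\MM(\RR^n)$ the following holds. Whenever $y$ is a random vector
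with a density, the unique solution $x$ of $Ax=y$ has a density if $n$ is even,
and has a singular distribution if $n$ is odd.
\end{corollary}

Now let $n=p+q$ with $p,q\geq0$, and let $\Sigma(x,y):=(x,-y)$ on
$\RR^p\times\RR^q$. Define the space of \emph{saddle operators} by
\[
\Sad_{p,q}:=\{A\in\MM(\RR^n):\ \Sigma R_A\text{ is a gradient}\}.
\]
By Fact~\ref{f:moreau}, $A\in\Sad_{p,q}$ means that $\Sigma R_A=R_{\partial f}$
for a proper lower semicontinuous convex $f$, that is,
\[
(u,v)\in A(x,y)\iff(u,y)\in\partial f(x,v).
\]
By partial conjugation \cite[Theorem 37.5]{Roc}, these are exactly the operators
$\partial_x\Phi\times\partial_y(-\Phi)$ of the closed proper convex--concave
functions $\Phi$. In particular $\Sad_{n,0}$ is the space of subdifferentials.

\begin{theorem}[saddle operators]\label{t:saddle}
The space $\Sad_{p,q}$ has defect $|p-q|$. Consequently, most $A\in\Sad_{p,q}$ are
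homeomorphisms that preserve null sets if $p=q$. If $p\neq q$, most of them are
singular, and the least Hausdorff dimension of the image of a set of full measure
is $2\min\{p,q\}$.
\end{theorem}

\begin{proof}
Gradients are stable under locally uniform limits and under scalar multiples. So
$\Sad_{p,q}$ is closed and (a) holds. Let $\Gamma$ be the set of matrices
$\Sigma H$ with $H$ symmetric and orthogonal. The derivative of a gradient is
symmetric wherever it exists, which gives (b).

Write $H_\pm$ and $\Sigma_\pm$ for the eigenspaces of $H$ and $\Sigma$ belonging
to $\pm1$, and let $h=\dim H_+$. If $Hv=\Sigma v=:w$, then $Hw=\Sigma w=v$, so
$v\pm w\in\Sigma_\pm\cap H_\pm$. This and the same argument for $-H$ show that
\begin{align*}
\ker(\Id-\Sigma H)&=(\Sigma_+\cap H_+)\oplus(\Sigma_-\cap H_-),\\
\ker(\Id+\Sigma H)&=(\Sigma_+\cap H_-)\oplus(\Sigma_-\cap H_+).
\end{align*}
Subspaces $V,W$ of $\RR^n$ satisfy $\dim(V\cap W)\geq\max\{0,\dim V+\dim W-n\}$.
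Hence
\begin{equation}\label{e:ab}
a(\Sigma H)\geq|h-p|,\qquad b(\Sigma H)\geq|h-q|,
\end{equation}
with equality when the four pairs of subspaces are in general position. Let
$\Omega\subset\Gamma$ be the set where both parts of \eqref{e:ab} are equalities.
It is relatively open, since $h$ is locally constant and nullity is upper
semicontinuous. It satisfies (d) with $d=|p-q|$. By general position, for each
$H$ the set
\begin{equation}\label{e:genpos}
\{U\in O(n):\ \Sigma UHU^{\top}\in\Omega\}\quad\text{is open and dense in }O(n).
\end{equation}

To prove (c), let $\Sigma R_A=R_{\partial f}$ and let $\{z_i\}$ be a finite set.
Write $z_i=x_i+u_i$ with $u_i\in\partial f(x_i)$, and put
\[
\ell_i(x)=f(x_i)+\scal{u_i}{x-x_i},\qquad g=\max_i\ell_i .
\]
Then $\ell_i\leq g\leq f$ with equality at $x_i$. So $u_i\in\partial g(x_i)$ and
$R_{\partial g}z_i=R_{\partial f}z_i$. Taking for $\{z_i\}$ a fine net of a large
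ball, we make $R_{\partial g}$ as close to $R_{\partial f}$ as we wish.

For a nonempty set $I$ of indices, let
\[
F_I=\{x:\ \ell_i(x)=g(x)\text{ for all }i\in I\},\qquad
G_I=\conv\{u_i:\ i\in I\},
\]
and $V_I=\spn(G_I-G_I)$. Then $\gr\partial g=\bigcup_IF_I\times G_I$, and
$F_I-F_I$ is orthogonal to $V_I$. The closed sets $F_I+G_I$ therefore cover
$\RR^n$, and on each of them $R_{\partial g}\colon x+u\mapsto x-u$ is affine with
the symmetric orthogonal linear part $\Id-2P_{V_I}$. By \eqref{e:genpos} there are
$U\in O(n)$ arbitrarily close to $\Id$ for which
$\Sigma UR_{\partial g}U^{\top}$ is a piecewise isometry with linear parts in
$\Omega$. It is the reflected resolvent of a member of $\Sad_{p,q}$, because
$UR_{\partial g}U^\top$ is a gradient. This proves (c), and
Theorem~\ref{t:unified} applies.
\end{proof}

The singularity assertions for $n=1$ in Theorem~\ref{t:parity} and for $q=0$ in
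Theorem~\ref{t:saddle} are versions of Zamfirescu's theorems \cite{Z80,Z81}.

\begin{remark}
Theorem~\ref{t:parity}(i) does not come from Sobolev regularity: most
$A\in\MM(\RR^n)$ belong to $W^{1,1}(U)$ for no open ball $U$. Indeed, for
$z\neq z'$ the condition $\|R_Az-R_Az'\|<\|z-z'\|$ is open and holds on
$\LL(\RR^n)$. So most $A$ satisfy it for all distinct rational $z,z'$. On the other
hand, a $W^{1,1}$ mapping on $U$ with skew-symmetric derivative is affine, and
$R_A$ would then be an isometry on the open set $(\Id+A)(U)$.
\end{remark}

In the following examples $f\colon\RR\to\RR$ is an increasing singular
homeomorphism.

\begin{example}
\emph{Both kinds of behavior occur in the plane.}

(1) The operator $A(x_1,x_2)=(f(x_1),f(x_2))$ is singular. The same construction
works in every finite dimension.

(2) The operator $A(x_1,x_2)=(f(x_1)-x_2,\,x_1)$ is a monotone homeomorphism, and
it preserves area by Fubini's theorem. Like a typical operator on $\RR^2$, it is
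nowhere of class $W^{1,1}$ and has an invertible skew-symmetric derivative almost
everywhere.
\end{example}

\begin{example}
\emph{An invertible skew-symmetric derivative almost everywhere does not force
null sets to be preserved.}

Let $A(x_1,x_2)=(f(x_1)-x_2,\ x_1+f(x_2))$. This mapping is continuous, strictly
monotone and coercive, hence a homeomorphism. Its derivative is the rotation by
$\pi/2$ almost everywhere. Green's formula, applied to the image of the boundary
of a rectangle $I\times I'$, gives
$|A(I\times I')|=|I|\,|I'|+|f(I)|\,|f(I')|$. So the measure $S\mapsto|A(S)|$ has
the nonzero singular part $df\otimes df$.
\end{example}

\section{Singularity in infinite dimensions}\label{s:inf}

In this section $X$ is infinite-dimensional, and it need not be separable. Fix an
orthonormal sequence $(e_i)$ and independent real random variables $\xi_i$, where
$\xi_i$ has a Lipschitz density supported in $[-2^{-i},2^{-i}]$. The law of
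$\xi=\sum_i\xi_ie_i$ has compact support. For a Borel set $S\subset X$ put
\[
\sigma(S):=\sup_{y\in X}\operatorname{Prob}(y+\xi\in S).
\]
Then $\sigma$ is countably subadditive, and $\sigma(S)=0$ implies that $S$ is null.
We identify $\spn\{e_1,\dots,e_m\}$ with $\RR^m$ and write $P_m$ for the
projection onto it. For a $\delta\ZZ^m$-periodic Borel set $V\subset\RR^m$, let
$\dens V:=\delta^{-m}|V\cap[0,\delta)^m|$.

\begin{lemma}[compression]\label{l:compress}
Let $\varepsilon,\theta\in(0,1)$. There are $m\in\NN$, $\eta>0$, a
$\ZZ^m$-periodic $\varepsilon$-Lipschitz mapping $h\colon\RR^m\to\RR^m$, and closed
$\ZZ^m$-periodic sets $V,W$ such that
\[
\dens V>1-\theta,\qquad\dens W<\theta,\qquad
\bB_\eta(w+h(w))\subset W\quad(w\in V).
\]
\end{lemma}

\begin{proof}
Choose $m>4/(\varepsilon^2\theta)$ and put
$h(w)=(\varepsilon\dist(w_i,\ZZ))_{i\leq m}$. The function
$t\mapsto t+\varepsilon\dist(t,\ZZ)$ maps $I=[\frac12,1]+\ZZ$ onto
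$I'=[\frac{1+\varepsilon}2,1]+\ZZ$. Let $V$, respectively $V'$, be the closed set of
points with at least $(\frac12-\frac\varepsilon4)m$ coordinates in $I$,
respectively in $I'$. Then $(\Id+h)(V)\subset V'$.

For a uniformly distributed point of $[0,1)^m$, the two counts are binomial, with
means $\frac12m$ and $(\frac12-\frac\varepsilon2)m$ and variances at most $m/4$.
By Chebyshev's inequality, both $1-\dens V$ and $\dens V'$ are at most
$4/(\varepsilon^2m)<\theta$. Since $V'$ is closed and periodic, its closed
$\eta$-neighborhood $W$ has density less than $\theta$ for small $\eta$.
\end{proof}

\begin{lemma}[equidistribution]\label{l:equi}
Let $B\in\LL(X)$ and $m\in\NN$. Suppose that the mappings
\[
\varphi_y\colon\RR^m\to\RR^m\colon w\mapsto P_mB(y+w)\qquad(y\in X)
\]
are smooth, with second derivatives bounded uniformly in $y$ and $w$. Then there
is $C$ such that, for all $\delta\in(0,1)$ and all $\delta\ZZ^m$-periodic Borel
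sets $V$,
\[
\sigma(\{x\in X:\ P_mBx\in V\})\leq\dens V+C\delta .
\]
\end{lemma}

\begin{proof}
Condition on $\xi-P_m\xi$ and absorb it into $y$. It is then enough to bound
$\operatorname{Prob}(\varphi_y(P_m\xi)\in V)$ uniformly in $y$. The vector $P_m\xi$
has a Lipschitz, compactly supported density $g$. Each $\varphi_y$ satisfies
\eqref{e:cL} with the constants of $B$. So it is a diffeomorphism of $\RR^m$, its
inverse is $c^{-1}$-Lipschitz, and $\det D\varphi_y\geq c^m$. The density of
$\varphi_y(P_m\xi)$ is
\[
g_y=\Big(\frac g{\det D\varphi_y}\Big)\circ\varphi_y^{-1}.
\]
Its Lipschitz constant and the diameter of its support are bounded independently
of $y$. Replace $g_y$ by its average on each cube of the lattice $\delta\ZZ^m$.
This changes it by at most $C\delta$ in $L^1$, with $C$ independent of $y$ and
$\delta$, and the new density has integral exactly $\dens V$ over $V$.
\end{proof}

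\begin{theorem}[singularity in infinite dimensions]\label{t:inf}
If $\dim X=\infty$, then most $A\in\MM(X)$ are singular homeomorphisms.
\end{theorem}

\begin{proof}
For $k\in\NN$, let $O_k$ be the interior of the set of $A\in\MM(X)$ for which there
are Borel sets $N_k,M_k$ with
\begin{equation}\label{e:Ok}
\sigma(N_k)<2^{-k},\qquad\sigma(M_k)<2^{-k},\qquad
A(\bB_k\setminus N_k)\subset M_k .
\end{equation}

\noindent{\sl Claim 1.} $O_k$ is dense.

Let $A_0\in\LL(X)$ satisfy \eqref{e:cL}, and let $\tau>0$. Apply
Lemma~\ref{l:compress} with $\varepsilon=c/(2L)$ and $\theta=2^{-k-1}$ to obtain
$m,\eta,h,V,W$. Let $\kappa$ be a smooth probability density on $\RR^m$ supported
in the ball of radius $\tau/L$ about $0$, and put
\[
A_1x=\int_{\RR^m}A_0(x-w)\,\kappa(w)\,dw .
\]
Then $A_1$ satisfies \eqref{e:cL} with the same constants, and
$\sup_X\|A_1-A_0\|\leq\tau$. The mapping $w\mapsto P_mA_1(y+w)$ is the convolution
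of $\kappa$ with an $L$-Lipschitz mapping. So Lemma~\ref{l:equi} applies to $A_1$.
It also applies to $\Id$. For $\delta\in(0,1)$ define
\begin{gather*}
A_2x=A_1x+\delta\,h(P_mA_1x/\delta),\\
N_k=\{x:\ P_mA_1x\notin\delta V\},\qquad M_k=\{u:\ P_mu\in\delta W\}.
\end{gather*}
The difference $A_2-A_1$ has Lipschitz constant at most $\varepsilon L=c/2$, so
$A_2\in\LL(X)$. By Lemma~\ref{l:equi} and the boundedness of $h$, we can fix
$\delta$ so small that $\sigma(N_k)<2^{-k}$, $\sigma(M_k)<2^{-k}$ and
$\sup_X\|A_2-A_1\|\leq\tau$. By Lemma~\ref{l:compress},
\[
\bB_{\delta\eta}(A_2x)\subset M_k\qquad(x\notin N_k).
\]
Lemma~\ref{l:stab} now shows that \eqref{e:Ok} holds for all $A$ near $A_2$. Thus
$A_2\in O_k$. By \eqref{e:res}, $\sup_X\|J_{A_2}-J_{A_0}\|\leq2\tau$. Since $\tau$
is arbitrary and $\LL(X)$ is dense, the claim follows.

\smallskip
\noindent{\sl Claim 2.} Every homeomorphism $A\in\bigcap_kO_k$ is singular.

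Take $N_k,M_k$ as in \eqref{e:Ok}, and put $N=\limsup_kN_k$ and $M=\limsup_kM_k$.
By subadditivity, $\sigma(N)=\sigma(M)=0$. If $x\notin N$, then
$x\in\bB_k\setminus N_k$ for all large $k$, so $Ax\in M$. Hence the Borel set
$X\setminus A(N)=A(X\setminus N)$ lies in $M$ and is null.

\smallskip
The two claims and Proposition~\ref{p:homeo} prove the theorem.
\end{proof}

\section{Singular operators in even dimensions}\label{s:small}

On $\RR^n$ with $n$ odd, the operators that preserve null sets form a set of
first category by Theorem~\ref{t:parity}. This set is nevertheless dense, since it
contains the bi-Lipschitz operators $\LL(\RR^n)$. For even $n$ the singular
operators are rarer than that, because they satisfy a differential equation that
passes to limits.

\begin{theorem}[nowhere density of singular operators]\label{t:nowhere}
Let $n$ be even. The set
\[
\DD:=\{A\in\MM(\RR^n):\ \det(DR_A-DR_A^{\top})=0\text{ almost everywhere}\}
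\]
is closed and nowhere dense, and it contains every singular homeomorphism in
$\MM(\RR^n)$.
\end{theorem}

\begin{proof}
Write $n=2m$ and $T=R_A$. The determinant of a skew-symmetric matrix is the square
of its Pfaffian $\Pf$.

\smallskip
\noindent{\sl Claim 1.} Singular homeomorphisms belong to $\DD$.

Let $N$ and $\RR^n\setminus A(N)$ be null. By Fact~\ref{f:area}, $\det DJ_A=0$
almost everywhere on $J_A^{-1}(N)$, and $\det DJ_{A^{-1}}=0$ almost everywhere off
this set. So for almost every $z$, the matrix $Q=DT(z)$ has a unit eigenvector $v$
with eigenvalue $\lambda\in\{-1,1\}$. Since $\|Q^\top v\|\leq1$ and
$\scal{Q^\top v}{\lambda v}=1$, we also have $Q^\top v=\lambda v$. Hence
$(Q-Q^\top)v=0$.

\smallskip
\noindent{\sl Claim 2.} $\DD$ is closed.

The $m$-th exterior power of the form $\sum_idT_i\wedge dz_i$ is
$\pm m!\Pf(DT-DT^\top)$ times the volume form. Expanding this power shows that
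$\Pf(DT-DT^\top)$ is a linear combination, with constant coefficients, of minors
of $DT$ of order $m$. Along a locally uniformly convergent sequence of
nonexpansive mappings, the minors converge as distributions to those of the limit
\cite[Theorem 8.20]{Dac}. So the vanishing of the Pfaffian passes to limits.

\smallskip
\noindent{\sl Claim 3.} $\DD$ has empty interior.

Let $S$ be a skew-symmetric orthogonal matrix, and put $T_t=(1-t)T+tS$ for
$t\in[0,1]$. These mappings are nonexpansive, and $T_t\to T$ as $t\downarrow0$. The
integral $\int_{\bB_1}\Pf(DT_t-DT_t^\top)$ is a polynomial in $t$ that does not
vanish at $t=1$. So it is nonzero for all small $t>0$, and the corresponding
operators lie outside $\DD$.
\end{proof}

\begin{corollary}[singular operators in the plane]
The closure of the set of singular homeomorphisms in $\MM(\RR^2)$ is exactly the
set of subdifferentials. In particular, every singular monotone homeomorphism of
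the plane is the gradient of a convex function.
\end{corollary}

\begin{proof}
For $n=2$, $A\in\DD$ means that $DR_A$ is symmetric almost everywhere, that is,
$R_A$ is a gradient. Thus $\DD=\Sad_{2,0}$. By Theorem~\ref{t:nowhere} this closed
set contains all singular homeomorphisms in $\MM(\RR^2)$, and by
Theorem~\ref{t:saddle} they are dense in it.
\end{proof}

We do not know whether the singular operators are dense in $\DD$ for even
$n\geq4$.

\section*{Appendix}

The parity theorem can be seen in a single operator on $\ell_2$. For a continuous
monotone $A\colon X\to X$ and a finite-dimensional subspace $E\neq\{0\}$, the
\emph{section} $A_E:=P_EA|_E$ is continuous and monotone, so it belongs to
$\MM(E)$. We show that sections of typical operators are typical.

\begin{lemma}\label{l:lift}
If $O\subset\MM(E)$ is open and dense, then $\{A\in\LL(X):\ A_E\in O\}$ is dense
in $\MM(X)$.
\end{lemma}

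\begin{proof}
We may assume $E\neq X$. Let $A_0\in\LL(X)$ satisfy \eqref{e:cL}, let $r>1$ and
$\theta\in(0,1)$, and put $P=P_E$ and $Y=\{y\in\bB_r:\ \dist(y,E)\geq\theta\}$.
Choose $s\geq2r$ with $c(s-r-1)\geq2(c+3Lr)$. The set $O\cap\LL(E)$ is dense in
$\MM(E)$. So Lemma~\ref{l:stab}, applied in $E$, provides $B\in O\cap\LL(E)$ with
$\|B-(A_0)_E\|_s\leq c\theta/2$. Define $F$ on $E\cup Y$ by
\[
Fx=Bx+(\Id-P)A_0x\quad(x\in E),\qquad Fy=A_0y\quad(y\in Y).
\]
It is Lipschitz and strongly monotone on each of $E$ and $Y$. It is Lipschitz on
their union, because $Y$ is bounded and has positive distance from $E$. To see
that it is strongly monotone on the union, let $x\in E$ and $y\in Y$.

If $\|x\|\leq s$, then $\|Fx-A_0x\|\leq\frac c2\|x-y\|$, and so
$\scal{Fx-Fy}{x-y}\geq\frac c2\|x-y\|^2$.

If $\|x\|>s$, put $y'=Py$ and $t=\|x-y'\|$. Then $t\geq s-r\geq r$ and
$\|x-y\|\leq2t$. With $\beta=\scal{Bx-By'}{x-y'}$ we have
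\begin{align*}
\scal{Fx-Fy}{x-y}
&=\beta+\scal{By'-PA_0y}{x-y'}+\scal{A_0x-A_0y}{y'-y}\\
&\geq\beta-(c+3Lr)t .
\end{align*}
Let $e=(x-y')/t$ and $x'=y'+(s-r)e\in\bB_s$. The monotonicity of $B$ gives
\[
\beta/t\geq\scal{Bx'-By'}{e}\geq c(s-r)-c\theta\geq2(c+3Lr).
\]
Hence $\scal{Fx-Fy}{x-y}\geq\beta/2\geq c_B\|x-y\|^2/8$, where $c_B$ is a constant
of strong monotonicity of $B$.

It follows that $x+Fx\mapsto x-Fx$ is a well-defined contraction on
$(\Id+F)(E\cup Y)$. By Kirszbraun's theorem it extends to a contraction $R_A$ on
$X$. Then $A\in\LL(X)$ extends $F$, and $A_E=B\in O$. Moreover, $R_A=R_{A_0}$ on
$(\Id+A_0)(Y)$, and every point of $\bB_{r-1}$ is within $\theta$ of $Y$. So
$\|R_A-R_{A_0}\|\leq2(1+L)\theta$ on $(\Id+A_0)(\bB_{r-1})$. This set contains any
given ball once $r$ is large. Thus $A\to A_0$ as $r\to\infty$ and $\theta\to0$.
\end{proof}

\begin{theorem}[alternation of finite sections]
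Let $E_1,E_2,\dots$ be subspaces of $X$ with $\dim E_n=n$. For most $A\in\MM(X)$,
the section $A_{E_n}$ is a homeomorphism of $E_n$ for every $n$. It preserves null
sets for every even $n$ and is singular for every odd $n$.
\end{theorem}

\begin{proof}
Let $E=E_n$, let $O\subset\MM(E)$ be open and dense, and let $A_0\in\LL(X)$ satisfy
$(A_0)_E\in O$. By Lemma~\ref{l:stab}, if a homeomorphism $A\in\MM(X)$ tends to
$A_0$, then $A_E\to(A_0)_E$ uniformly on bounded sets. By \eqref{e:res} the
convergence also holds in $\MM(E)$, so $A_E\in O$ for $A$ near $A_0$. In view of
Lemma~\ref{l:lift}, there is thus a dense open subset of $\MM(X)$ in which every
homeomorphism satisfies $A_E\in O$. Apply this, for each $n$, to the countably many
dense open sets given by Theorem~\ref{t:parity}, and use
Proposition~\ref{p:homeo}.
\end{proof}

\end{document}
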